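# Short Proofs of Convergence and Optimality Guarantees for Learnt Decision Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee for a learnt policy is most useful when one can see which assumptions make it work. We revisit the two results that Shao (2026) calls main theorems. The first is the $N^{-1/2}$ convergence of the DML-CMR estimator for conditional moment restrictions. As stated, it has a three-line proof, because its Jacobian hypothesis can never hold. We therefore also prove the rate under a satisfiable form of its identification condition, using the triangle inequality in place of double machine learning theory. We show that substituting a nonsingular Hessian for the Jacobian makes the statement false. The second result is the optimality guarantee for linear temporal logic objectives. We prove it in full from a telescoping sum and dominated convergence, with no analysis of recurrent classes or hitting times.

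## 1 Introduction

Policies for high-stakes decisions are often learnt by optimising a substitute for the true objective. With confounded offline data, the substitute is a loss built from estimated conditional expectations. With a linear temporal logic (LTL) specification, it is a discounted reward. In both settings, a theorem is needed to connect the optimiser of the substitute to the original goal.

The thesis of Shao (2026) gives such a theorem in each setting. Its leading result, Theorem 4.8, states that DML-CMR converges at rate $N^{-1/2}$. The proof combines Neyman orthogonality, localised risk bounds and an adaptation of a lemma of Chernozhukov et al. (2018). Theorem 6.10, the main theorem of its LTL chapter, states that maximising a suitable reward maximises the probability of satisfaction. That proof decomposes the induced Markov chain into bottom strongly connected components (BSCCs) and estimates several stopping times. We prove both statements without using any lemma of the thesis.

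### 1.1 Summary of Contributions

- We prove the convergence theorem as stated (Theorem 4.1). The proof shows that the statement is vacuous.
- We give a direct proof of a non-vacuous version (Theorem 4.3). It keeps the identification inequality, drops differentiability and adds an explicit entropy assumption.
- We show that the $N^{-1/2}$ rate can fail in a smooth, well-identified model (Proposition 4.5).
- We give a short proof of the optimality guarantee at full strength, and extend it to discount factors below one (Theorem 5.1).

### 1.2 Outline

Section 2 fixes the two settings and Section 3 reviews earlier proofs. Sections 4 and 5 treat convergence and optimality, and can be read independently. Section 6 discusses limitations. Two supplementary proofs are deferred to the Appendix.

## 2 Background

### Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the population $L^2$ norm. The empirical mean and empirical $L^2$ norm of $N$ observations are $\mathbb E_N$ and $\|\cdot\|_N$. As usual, minimisers are assumed to exist and suprema to be measurable.

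### 2.1 Conditional Moment Restrictions

We observe $N$ independent copies of $(Y,X,C)$, and seek a parameter $\theta_0$ satisfying the conditional moment restriction (CMR)
$$\mathbb E[Y-f_{\theta_0}(X)\mid C]=0.$$
Let $F_0(\cdot\mid c)$ be the conditional law of $X$. The nuisance parameters are $s_0(c)=\mathbb E[Y\mid c]$ and $g_0(f,c)=\int f\,dF_0(\cdot\mid c)$. The score is $\psi=(s(c)-g(f,c))^2$. At the true nuisance parameters its expectation is
$$L(\theta)=\|m_\theta\|_2^2,\qquad m_\theta(c)=s_0(c)-g_0(f_\theta,c),$$
and the CMR says that $m_{\theta_0}=0$.

**Assumption 2.1 (Parameterisation, realisability and boundedness).** The parameter $\theta_0$ is an interior point of a compact set $\Theta\subseteq\mathbb R^d$. The nuisance classes contain $s_0$ and $g_0$. The variable $Y$, every $f_\theta$ and every candidate $s$ are bounded in absolute value by $B$.

This combines Assumptions 4.4 and 4.6 of the thesis.

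**The DML-CMR Estimator.** Split the sample into a fixed number $K\ge2$ of equal folds $I_k$. Fit $\hat s_k$ and $\hat F_k$ on the data outside $I_k$, and put
$$\hat m_{\theta,k}(c)=\hat s_k(c)-\int f_\theta\,d\hat F_k(\cdot\mid c).$$
For a fold-dependent function $u=(u_k)$, let $\|u\|_N^2=N^{-1}\sum_k\sum_{i\in I_k}u_k(C_i)^2$. The estimator $\hat\theta$ minimises $\|\hat m_\theta\|_N$ over $\Theta$.

### 2.2 Product MDPs and Reward Structure

The product MDP of the thesis combines a finite Markov decision process, a Büchi automaton for the LTL formula and a bounded counter. We use only that it is a finite MDP with an initial state and a set of accepting states.

Fix $U,\gamma\in(0,1]$ and a reward $R_n\in(0,U]$ for each of the finitely many counter values $n$. Step $t$ pays $r_t=R_n$ if it starts with counter value $n$ and ends in an accepting state. Otherwise it pays $r_t=0$. The return of a path is
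$$W_\gamma=\sum_{t\ge0}r_t\prod_{j<t}d_j,\qquad d_j=\begin{cases}1-r_j&\text{if }r_j>0,\\ \gamma&\text{if }r_j=0.\end{cases}$$
Let $A$ be the number of rewarded steps, so that the Büchi condition is the event $\{A=\infty\}$. For a policy $\pi$, write
$$G(\pi)=\mathbb E_\pi W_\gamma,\qquad p(\pi)=\mathbb P_\pi(A=\infty).$$

Let $\Pi$ be the finite set of deterministic memoryless policies. Like the thesis, we use the classical fact that in a finite MDP some $\pi^*\in\Pi$ maximises $p$ over all policies (see Chatterjee et al., 2004). Put $p^*=p(\pi^*)$.

## 3 Literature Review

### 3.1 Two-Stage CMR Estimation

Shao et al. (2024, 2025) introduced the squared score and analysed it through the framework of Chernozhukov et al. (2018). The thesis follows the same route. The estimator is of the minimum-distance type studied by Ai and Chen (2003), for which comparing the criterion at $\hat\theta$ and $\theta_0$ is a standard first step. Li et al. (2024) analysed a closely related plug-in estimator using critical radii. Ghassami et al. (2025) emphasised that such estimators are sensitive to first-stage error, and proposed a debiased criterion. Proposition 4.5 is a concrete instance of that sensitivity.

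### 3.2 Learning High-Level Objectives

Hahn et al. (2019, Theorem 3) proved an optimality result equivalent to the case of constant rewards and $\gamma=1$; the equivalence is in Hahn et al. (2020). They used BSCCs and the expected number of accepting steps before absorption. Bozkurt et al. (2020) treated constant rewards with $\gamma<1$, using BSCCs and three stopping times. Counter-dependent rewards are due to Shao and Kwiatkowska (2023).

The shortest earlier argument we know is that of Voloshin et al. (2023, Section 4), again for constant rewards and $\gamma=1$. It conditions on failure and bounds a moment generating function in terms of $\mathbb E_\pi[A\mid A<\infty]$. It therefore needs the further fact that this expectation is finite.

### 3.3 Summary

The closed form of the return for constant rewards, and the comparison of finitely many policies, come from the works in Section 3.2. Our simplification is that no moment of $A$ and no hitting time is needed, even with varying rewards or $\gamma<1$. For DML-CMR our tools are standard, but we have not found the degeneracy of its Jacobian recorded elsewhere.

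## 4 Convergence of DML-CMR

### 4.1 The Theorem as Stated

The thesis requires the Jacobian $J_0=\partial_\theta L(\theta_0)$ to have bounded singular values. Its Condition 4.5(d) specifies that they lie between two positive constants, and its proof uses the lower bound.

**Theorem 4.1 (Convergence of DML-CMR; Shao, 2026, Theorem 4.8).** *Let $f_{\theta_0}$ satisfy the CMR and let Assumption 2.1 hold. Suppose that the nuisance classes have critical radii $o(N^{-1/4})$, and that the singular values of $J_0$ lie in $[c_0,c_1]$ with $c_0>0$. Then $\|\hat\theta-\theta_0\|=O(N^{-1/2})$ with probability $1-o(1)$.*

*Proof.* The function $L$ is nonnegative and vanishes at the interior point $\theta_0$. Its derivative at that point is therefore $J_0=0$. This contradicts $c_0>0$, so no model satisfies the hypotheses and the implication holds. ∎

This proves the statement, but gives no information about the estimator. We next give an argument that does.

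### 4.2 Theoretical Analysis

The role of the Jacobian in Condition 4.5(d) is to provide the identification inequality $L(\theta)\gtrsim\|\theta-\theta_0\|$. This inequality can hold once $L$ is no longer required to be differentiable at $\theta_0$, so we assume it directly.

We also need to limit the size of the class $\{m_\theta^2\}$. An entropy condition serving this purpose is part of Assumption 3.4 of Chernozhukov et al. (2018), although the thesis does not list it.

**Assumption 4.2 (Polynomial bracketing).** There is a constant $v$ such that, for each $N\ge2$, some fixed set of at most $N^v$ functions $l$ with values in $[0,4B^2]$ has the following property. For every $\theta$, one of them satisfies $l\le m_\theta^2$ and $\mathbb E\,l\ge L(\theta)-1/N$.

The assumption holds if $f_\theta$ is Hölder continuous in $\theta$, uniformly in $x$. It suffices to take $l=(m_{\theta'}^2-\frac1{2N})^+$ with $\theta'$ in a polynomially fine grid.

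We measure the first-stage error by
$$e_k(c)=|\hat s_k(c)-s_0(c)|+B\int|\hat F_k-F_0|(dx\mid c).$$

**Theorem 4.3 (Convergence under a growth condition).** *Let $f_{\theta_0}$ satisfy the CMR and let Assumptions 2.1 and 4.2 hold. Suppose that $\|e_k\|_2=O_P(\delta_N)$ for each $k$, and that $L(\theta)\ge c_0\|\theta-\theta_0\|^\kappa$ on $\Theta$ for some $c_0,\kappa>0$. Then*
$$\|\hat\theta-\theta_0\|^\kappa=O_P\Big(\delta_N^2+\frac{\log N}{N}\Big).$$
*In particular, $\kappa=1$ and $\delta_N=o(N^{-1/4})$ give $\|\hat\theta-\theta_0\|=o_P(N^{-1/2})$.*

*Proof.* We have $|\hat m_{\theta,k}-m_\theta|\le e_k$ for every $\theta$, and $m_{\theta_0}=0$. Hence
$$\|m_{\hat\theta}\|_N\le\|\hat m_{\hat\theta}\|_N+\|e\|_N\le\|\hat m_{\theta_0}\|_N+\|e\|_N\le2\|e\|_N.\tag{1}$$
Given the data outside $I_k$, the average of $e_k^2$ over $I_k$ has mean $\|e_k\|_2^2$. Markov's inequality thus gives $\|e\|_N=O_P(\delta_N)$.

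Since $\exp(-w)\le1-w/2$ on $[0,1]$, each function $l$ in Assumption 4.2 satisfies
$$\mathbb E\exp\Big(\frac{N}{4B^2}\big(\tfrac12\mathbb E\,l-\mathbb E_N l\big)\Big)\le1.$$
By Markov's inequality and a union bound, with probability at least $1-\zeta$,
$$L(\theta)\le2\|m_\theta\|_N^2+\frac{1+8B^2\log(N^v/\zeta)}{N}\qquad\text{for all }\theta\in\Theta.$$
Take $\theta=\hat\theta$, and apply (1) and the growth condition. ∎

The case $\kappa=1$ does occur. Let $X=C$ be uniform on $[0,1]$ and let $f_\theta(x)=\mathbf 1\{x\le\theta\}$ for $\theta\in[0,1]$. Then $m_\theta^2$ is the indicator of the interval between $\theta$ and $\theta_0$. So $L(\theta)=|\theta-\theta_0|$, and rounding $\theta$ towards $\theta_0$ verifies Assumption 4.2.

The first-stage hypothesis can be derived from critical radii by a standard argument, which we include for completeness. For a class $\mathcal H$ containing $h_0$, a sample $Z_1,\dots,Z_n$ and independent standard Gaussians $\xi_i$, define
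$$\mathcal H^*=\{t(h-h_0):h\in\mathcal H,\ 0\le t\le1\},\qquad \Gamma(u)=\mathbb E_\xi\sup_{h\in\mathcal H^*,\,\|h\|_n\le u}\frac1n\sum_i\xi_ih(Z_i).$$
A number $\delta>0$ bounds the critical radius if $\Gamma(\delta)\le\delta^2/2$ almost surely.

**Lemma 4.4 (Convergence of nuisance parameters).** *Let $\delta$ bound the critical radius, and let the loss $\ell(u,z)$ be $\Lambda$-Lipschitz in $u$. Write $\ell_h(z)=\ell(h(z),z)$. Suppose that $\|h-h_0\|_\infty\le b$ and $\mathbb E(\ell_h-\ell_{h_0})\ge\lambda\|h-h_0\|_2^2$ on $\mathcal H$, where $\lambda>0$. Then a minimiser $\hat h$ of $\mathbb E_n\ell_h$ over $\mathcal H$ satisfies*
$$\mathbb P(\|\hat h-h_0\|_2>r)\le\frac{8\Lambda(1+4b)\,\delta}{\lambda r}\qquad\text{for all }r\ge\delta.$$

The proof is in Appendix A.1. The lemma applies to least squares for $\hat s_k$, with $\Lambda=4B$ and $\lambda=1$. It applies to maximum likelihood for $\hat F_k$ over densities with values in $[a,1/a]$, with $\Lambda=1/a$ and $\lambda=a^2/4$. For these estimators, Cauchy–Schwarz gives
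$$\|e_k\|_2\le\|\hat s_k-s_0\|_2+(B/a)\|\hat F_k-F_0\|_2.$$
Hence $\|e_k\|_2=O_P(\delta_N)$ whenever $\delta_N$ bounds both critical radii.

### 4.3 Identifiability in Smooth Models

One might instead try to repair Theorem 4.1 by dropping the lower bound on $J_0$, or by imposing it on the Hessian of $L$. Both versions are false. Our example uses a sieve of dimension $o(N^{1/4})$, which the thesis allows.

**Proposition 4.5 (Failure of the parametric rate).** *There is a CMR problem satisfying Assumptions 2.1 and 4.2, with $L(\theta)=(\theta-\theta_0)^2$, a least-squares first stage and critical radii $O(N^{-2/5})$, such that for all large $N$,*
$$\mathbb P\big(|\hat\theta-\theta_0|\ge N^{-2/5}/10\big)\ge1/100.$$

The proof is in Appendix A.2. In this example, the rate given by Theorem 4.3 for $\kappa=2$ is attained.

## 5 Optimality for High-Level Objectives

We now turn to the setting of Section 2.2. Part (i) below is Theorem 6.10 of the thesis, which asks for one pair $U,\gamma\in(0,1]$ that works for all admissible rewards. Part (ii) provides the strict discounting used in practice.

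**Theorem 5.1 (Optimality Guarantee).** *For every finite product MDP there is $U\in(0,1)$ with the following properties.*

1. *For $\gamma=1$ and all rewards $R_n\in(0,U]$, every maximiser of $G$ over $\Pi$ satisfies the Büchi condition with probability $p^*$.*
2. *For each $\rho\in(0,U]$ there is $\gamma_0\in(0,1)$ such that the same conclusion holds for all $\gamma\in[\gamma_0,1]$ and all rewards $R_n\in[\rho,U]$.*

*Proof.* (i) For $\gamma=1$ the return telescopes to $W_1=1-\prod_t(1-r_t)$. The product vanishes when $A=\infty$, since $\min_nR_n>0$. Also $W_1\le\sum_t r_t\le UA$. So on every path,
$$\mathbf 1\{A=\infty\}\le W_1\le\min(1,UA).\tag{2}$$
As $U\downarrow0$, the right side of (2) tends to the left side. By dominated convergence, $\mathbb E_\pi\min(1,UA)\to p(\pi)$ for every $\pi$. Since $\Pi$ is finite, we can fix $U\in(0,1)$ and $\beta<p^*$, independently of the rewards, such that
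$$\mathbb E_\pi\min(1,UA)\le\beta\qquad\text{for all }\pi\in\Pi\text{ with }p(\pi)<p^*.$$
For each such $\pi$, (2) gives $G(\pi)\le\beta<p^*\le G(\pi^*)$. Hence $\pi$ does not maximise $G$.

(ii) Since $W_\gamma\le W_1$, these policies still satisfy $G(\pi)\le\beta$. Let $A_T$ count the rewarded steps before time $T$. Using $d_j\ge\gamma(1-r_j)$ and telescoping the first $T$ terms, we obtain
$$G(\pi^*)\ge\gamma^T\,\mathbb E_{\pi^*}\big[1-(1-\rho)^{A_T}\big].$$
As $T\to\infty$, the expectation increases to a limit of at least $p^*$. Fix $T$ for which it exceeds $\beta$. Then $G(\pi^*)>\beta$ for all $\gamma$ close enough to $1$, uniformly over rewards in $[\rho,U]$. ∎

The choice $\gamma=1$ in part (i) is forced by the order of the quantifiers. To see this, we adapt an example of Voloshin et al. (2023, Figure 1).

**Example 5.2.** Consider the formula $\mathsf{GF}\,a$, with an automaton that is in an accepting state exactly when the last label read was $a$. The unlabelled initial state has two actions.

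- The safe action enters a two-state cycle with one state labelled $a$, so $p=1$.
- The risky action enters an absorbing state, which is labelled $a$ with probability $3/4$, so $p=3/4$.

Given any $U$ and any $\gamma<1$, set every reward to $\rho=\min(U,\gamma(1-\gamma)/2)$. The safe action has $G\le\rho/(1-\gamma)\le\gamma/2$, while the risky action has $G=3\gamma/4$. Reward maximisation therefore selects the wrong action.

## 6 Discussion

The optimality guarantee rests on inequality (2), which holds path by path and does not depend on the automaton or on how the counter evolves. The argument gives no numerical values for $U$ and $\gamma_0$. The thesis suggests such values, but they are not part of its theorem, and we make no claim about them. We also do not address its results on Q-learning or imitation learning.

For DML-CMR, a first-stage error of order $\delta_N$ contributes order $\delta_N^2$ to the loss. This yields the parametric rate when the loss grows linearly away from $\theta_0$, and need not do so when it grows quadratically. The main limitation of Theorem 4.3 is that linear growth excludes smooth models. Proposition 4.5 shows that this limitation belongs to the estimator itself. For smooth models, a debiased criterion such as that of Ghassami et al. (2025) is a natural alternative.

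## Appendix A: Proofs

### A.1 Proof of Lemma 4.4

The proof combines localisation, as in Bartlett et al. (2005), with peeling, as in van der Vaart and Wellner (1996, Theorem 3.2.5). Let $\mathcal H_r=\{h\in\mathcal H^*:\|h\|_2\le r\}$. For independent uniform signs $\varepsilon_i$, put
$$\mathcal R(r)=\mathbb E\sup_{h\in\mathcal H_r}\frac1n\sum_i\varepsilon_ih(Z_i).$$
We use two textbook facts (Ledoux and Talagrand, 1991, Chapters 4 and 6). First, a Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. Second, if $\phi(\cdot,z)$ is $D$-Lipschitz, then symmetrisation and contraction give, for either choice of sign,
$$\mathbb E\sup_{h\in\mathcal H_r}\pm(\mathbb E_n-\mathbb E)\,\phi(h(Z),Z)\le2D\,\mathcal R(r).\tag{3}$$

*Proof.* Fix $r\ge\delta$ and let $u=\max(r,\sup_{h\in\mathcal H_r}\|h\|_n)$. Since $\mathcal H^*$ is star-shaped, $\Gamma(u)\le(u/\delta)\Gamma(\delta)\le u\delta/2$. Hence $\mathcal R(r)\le\delta\,\mathbb Eu$.

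Applying (3) to the square function on $[-b,b]$ gives $\mathbb Eu^2\le r^2+4b\mathcal R(r)$. Thus $\mathcal R(r)^2\le\delta^2(r^2+4b\mathcal R(r))$, and so
$$\mathcal R(r)\le\delta r+4b\delta^2\le(1+4b)\delta r.$$

Suppose that $2^jr<\|\hat h-h_0\|_2\le2^{j+1}r$. Since $\hat h$ minimises the empirical risk,
$$(\mathbb E-\mathbb E_n)(\ell_{\hat h}-\ell_{h_0})\ge\lambda4^jr^2.$$
The supremum of $(\mathbb E-\mathbb E_n)(\ell_{h_0+h}-\ell_{h_0})$ over $h\in\mathcal H_{2^{j+1}r}$ is nonnegative. By (3), its mean is at most $2\Lambda(1+4b)\delta\,2^{j+1}r$. Markov's inequality therefore bounds the probability of this case by $4\Lambda(1+4b)\delta\,2^{-j}/(\lambda r)$. Summing over $j\ge0$ proves the lemma. ∎

### A.2 Proof of Proposition 4.5

*Proof.* Let $C$ be uniform on $[0,1]$, let $Y$ be an independent uniform sign, and let $X$ be constant, with $F_0$ the only candidate law. Take $f_\theta\equiv\theta$ on $\Theta=[-1,1]$. Then $\theta_0=0$, $s_0=0$ and $L(\theta)=\theta^2$.

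Divide $[0,1]$ into $M=\lceil N^{1/5}\rceil$ equal bins. Fit $\hat s_k$ by least squares over the $[0,1]$-valued functions that are constant on bins, using the $n=N-N/K$ training points. Assumptions 2.1 and 4.2 hold with $B=1$. The class lies in a linear space of dimension $M$, so $\Gamma(u)\le u\sqrt{M/n}$. Its critical radius is therefore at most $2\sqrt{M/n}=O(N^{-2/5})$.

On each bin, $\hat s_k$ is the positive part of the mean label. We set it to zero on empty bins. The second stage returns
$$\hat\theta=\frac1N\sum_k\sum_{i\in I_k}\hat s_k(C_i).$$
Each summand is distributed as $V=(S_b/b)^+$, with $V=0$ when $b=0$. Here $b\sim\mathrm{Bin}(n,1/M)$ and $S_b$ is a sum of $b$ independent signs. Put $\mu=n/M$, so that $\mu\to\infty$ and $\mu\le N^{4/5}$.

For fixed $b\ge1$, we have $\mathbb ES_b^2=b$ and $\mathbb ES_b^4\le3b^2$. Hölder's inequality gives $\mathbb E|S_b|\ge\sqrt{b/3}$. By symmetry,
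$$\mathbb E[V\mid b]\ge\frac1{\sqrt{12b}},\qquad\mathbb E[V^2\mid b]=\frac1{2b}\le\frac1{b+1}.$$
Now $\mathbb P(1\le b\le2\mu)\to1$ and $\mathbb E\frac1{b+1}\le1/\mu$. For large $N$, it follows that
$$\mathbb E\hat\theta=\mathbb EV\ge\frac1{5\sqrt\mu},\qquad\mathbb E\hat\theta^2\le\mathbb EV^2\le\frac1\mu.$$
Since $\hat\theta\ge0$, the Paley–Zygmund inequality yields
$$\mathbb P\big(\hat\theta\ge N^{-2/5}/10\big)\ge\mathbb P\big(\hat\theta\ge\tfrac12\mathbb E\hat\theta\big)\ge\frac{(\mathbb E\hat\theta)^2}{4\,\mathbb E\hat\theta^2}\ge\frac1{100}.\qquad∎$$
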